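# A Short Proof of Strong Duality for Generator Subadditive Functions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Klabjan showed that generator subadditive functions form a strong dual for equality constrained integer programs with a nonnegative integer matrix and right hand side. We prove this theorem directly from the definitions, without convex hulls, valid inequalities or any duality theorem. The multipliers are explicit. If the optimal value is finite, any multiplier vector becomes optimal once its own duality gap is added to each coordinate. If the program is infeasible, the all-ones vector certifies it. We also show, using Gordan's lemma, that if no zero column has negative cost, then one generator function is optimal for all feasible right hand sides.

**Keywords:** integer programming, subadditive duality, exact penalty

## 1 Introduction

A linear program with a finite optimum has a dual vector that certifies its value. For an integer program (IP), linear prices usually leave a gap, and closing it requires a larger class of price functions. The classical choice, see Johnson (1973), is the following.

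**Definition 1.** *A function $F:\mathbb{R}^m_+\to\mathbb{R}$ is called subadditive if $F(d+d')\le F(d)+F(d')$ for all $d,d'\in\mathbb{R}^m_+$.*

Consider the IP

$$z^{\mathrm{IP}}=\min\{cx : Ax=b,\ x\in\mathbb{Z}^n_+\}, \tag{1}$$

where $A$ has columns $a_1,\dots,a_n$. An *optimal subadditive function* (OSF) is a subadditive $F$ with $F(a_i)\le c_i$ for all $i$ and $F(b)=z^{\mathrm{IP}}$. For nonnegative integer $A$ and $b$, Klabjan (2003) introduced the generator subadditive functions, each of which is described by one vector in $\mathbb{R}^m$. His Theorem 1 states that this family contains an OSF when (1) is feasible, and that a companion family contains a certificate of infeasibility otherwise.

Klabjan obtains the first statement from Lagrangian duality and convexification. He also gives a second route, which adds valid inequalities to the linear programming (LP) relaxation and uses an optimal dual vector. He obtains the second statement by applying the first to an auxiliary IP with slack variables. Moazzez and Cheung (2014) extend strong duality of generator functions to mixed integer programs. Angulo et al. (2025) extend it, under additional hypotheses, to programs over monoids. Their proof views the convex hull of the feasible solutions as a face of a larger convex hull and then applies conic duality. The proofs of Klabjan and of Angulo et al. thus take the multipliers from another duality theorem.

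We write the multipliers down instead. The proof rests on the fact that the coordinates of a nonzero nonnegative integer vector sum to at least 1. This fact settles the feasible and the infeasible case independently of each other.

The underlying idea is the familiar one of an exact penalty, and we do not claim it as new. Blair and Jeroslow (1981) prove that norm penalties are exact for rational mixed integer programs. Finite penalties in augmented Lagrangians are studied by Boland and Eberhard (2015), by Feizollahi et al. (2017), who combine them with LP dual vectors, and by Lefebvre and Schmidt (2024). Closest to our setting is the semi-Lagrangian relaxation of Beltran et al. (2006) and Beltran-Royo et al. (2007), which is the minimization problem in (3) below with $d=b$. These authors show, for nonnegative data, that it closes the duality gap and that its bound is monotone in the multipliers, so that large multipliers are optimal. Our contribution is to use the penalty idea as a complete, elementary proof of both parts of Klabjan's theorem, with explicit multipliers.

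Section 2 contains this proof and relies on no outside result. Section 3, which is not needed for it, removes the dependence of the multipliers on the right hand side.

### Notation

Throughout, $A\in\mathbb{Z}_+^{m\times n}$, $b\in\mathbb{Z}^m_+$ and $c\in\mathbb{Z}^n$, as in Klabjan (2003). We write $N=\{1,\dots,n\}$, and $A^E$ is the matrix formed by the columns indexed by $E\subseteq N$. The all-ones vector is $\mathbf 1$. For $d\in\mathbb{R}^m_+$ let

$$X(d)=\{x\in\mathbb{Z}^n_+ : Ax\le d\}.$$

**Example.** Our running instance is

$$A=\begin{bmatrix}1&1&0&1\\1&0&1&0\\0&1&1&0\end{bmatrix},\qquad b=(1,1,1),\qquad c=(2,2,2,2).$$

Its only feasible solution is $(0,0,1,1)$, so $z^{\mathrm{IP}}=4$. The LP relaxation has value 3, with primal solution $(\tfrac12,\tfrac12,\tfrac12,0)$ and dual solution $y=(1,1,1)$. □

## 2 Strong Duality of the Generator Functions

We first recall Klabjan's functions.

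**Definition 2.** *For $\alpha\in\mathbb{R}^m$ let $E=E(\alpha)=\{i\in N:\alpha a_i>c_i\}$. The generator subadditive function of $\alpha$ is*

$$F_\alpha(d)=\alpha d-\max\Big\{\sum_{i\in E}(\alpha a_i-c_i)x_i : A^Ex\le d,\ x\in\mathbb{Z}_+^{|E|}\Big\},\qquad d\in\mathbb{R}^m_+ .$$

*The ray generator subadditive function $\bar F_\beta$ is the function $F_\beta$ formed with $c=0$.*

These functions are real valued exactly when

$$c_i\ge 0\quad\text{for every } i \text{ with } a_i=0. \tag{2}$$

Indeed, under (2) every column in $E$ is nonzero and nonnegative, so the maximum is over a finite set containing $0$. If (2) fails, then every $F_\alpha$ is identically $-\infty$ and a feasible IP has $z^{\mathrm{IP}}=-\infty$, so $F_\alpha(b)=z^{\mathrm{IP}}$ holds trivially. Nothing is therefore lost by assuming (2) in the feasible case. For the ray functions (2) is automatic.

Identity (3) below is the Lagrangian form of $F_\alpha$, noted in Remark 1 of Klabjan (2003). We include its proof.

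**Lemma 1.** *Assume (2). For all $\alpha\in\mathbb{R}^m$ and $d\in\mathbb{R}^m_+$,*

$$F_\alpha(d)=\min\{cx+\alpha(d-Ax) : x\in X(d)\}. \tag{3}$$

*Consequently, $F_\alpha$ is subadditive and $F_\alpha(Ax)\le cx$ for all $x\in\mathbb{Z}^n_+$.*

*Proof.* The objective in (3) equals $\alpha d-\sum_{i\in N}(\alpha a_i-c_i)x_i$. Setting $x_i=0$ for all $i\notin E$ does not increase it, and keeps $x$ in $X(d)$ because $A\ge0$. This gives (3).

If $x$ and $x'$ attain the minimum for $d$ and $d'$, then $x+x'$ lies in $X(d+d')$ and has objective value $F_\alpha(d)+F_\alpha(d')$ there. This gives subadditivity. Finally, $x$ lies in $X(Ax)$ and has objective value $cx$ there. □

We now prove Klabjan's theorem in an explicit form.

**Theorem 1.**

1. *Let the IP be feasible and assume (2). Take any $y\in\mathbb{R}^m$, for instance $y=0$, and any $t\ge z^{\mathrm{IP}}-F_y(b)$. Then $F_\alpha$ with $\alpha=y+t\mathbf 1$ is an OSF.*
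2. *If the IP is infeasible, then $\bar F_{\mathbf 1}(b)\ge1>0$.*

*Proof.* For $x\in X(b)$ the vector $b-Ax$ is nonnegative and integer, so

$$Ax=b\qquad\text{or}\qquad \mathbf 1(b-Ax)\ge1. \tag{4}$$

1. By Lemma 1, every generator function is subadditive, is at most $c_i$ at $a_i$, and is at most $z^{\mathrm{IP}}$ at $b$. In particular $z^{\mathrm{IP}}$ is finite and $t\ge0$. It remains to show that $F_\alpha(b)\ge z^{\mathrm{IP}}$.

   Let $x$ attain the minimum in (3) for $F_\alpha(b)$. If $Ax=b$, then $F_\alpha(b)=cx\ge z^{\mathrm{IP}}$. Otherwise, by (3) applied to $y$ and by (4),

$$F_\alpha(b)=\big[cx+y(b-Ax)\big]+t\,\mathbf 1(b-Ax)\ \ge\ F_y(b)+t\ \ge\ z^{\mathrm{IP}}.$$

2. No $x\in X(b)$ satisfies $Ax=b$. Hence (3) with $c=0$ and (4) give

$$\bar F_{\mathbf 1}(b)=\min\{\mathbf 1(b-Ax):x\in X(b)\}\ge1. \qquad\square$$

The freedom in $t$ means that an upper bound on $z^{\mathrm{IP}}$ is enough to write down an OSF. The freedom in $y$ lets us describe the set $E$ by LP reduced costs.

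**Corollary 1.** *Let the IP be feasible, let $yA\le c$, and put $g=z^{\mathrm{IP}}-yb$. Then $F_{y+g\mathbf 1}$ is an OSF, and*

$$E(y+g\mathbf 1)=\{i\in N : c_i-ya_i<g\,\mathbf 1a_i\}.$$

*Proof.* The inequality $yA\le c$ implies (2) and $E(y)=\emptyset$. Thus $F_y(b)=yb$, and Theorem 1 applies with $t=g$. The formula for $E$ is its definition rearranged. □

In particular, adding the integrality gap to each coordinate of an optimal LP dual vector yields an OSF.

**Example (continued).** For $y=(1,1,1)$ we have $g=1$. If $0<t\le1$, then $E(y+t\mathbf 1)=\{1,2,3\}$, and each of these columns has coefficient $2t$ in Definition 2. Any two of them share a row, so

$$F_{y+t\mathbf 1}(b)=3(1+t)-2t=3+t .$$

Thus $\alpha=(2,2,2)$ gives an OSF, and the shift $g$ in Corollary 1 cannot be lowered in general.

If column 4 is deleted, the IP becomes infeasible while its LP relaxation remains feasible. The certificate is $\bar F_{\mathbf 1}(b)=3-2=1$. □

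## 3 One Generator Function for All Right Hand Sides

The vector $\mathbf 1$ in the second part of Theorem 1 does not depend on $b$. Here we show that the vector in the first part can also be chosen independently of $b$. Call $d$ *feasible* if $d=Aw$ for some $w\in\mathbb{Z}^n_+$, and let $z(d)$ be the value of (1) with right hand side $d$.

We use Gordan's lemma, see Schrijver (1986), Theorem 16.4: for any integer matrix $B$, the set of nonnegative integer solutions of $Bv=0$ has a finite subset $G$ such that every such solution is a nonnegative integer combination of elements of $G$. Decompositions of this kind are standard for test sets (Graver, 1975). The theorem below can also be derived from the value function estimates of Blair and Jeroslow (1977) and Cook et al. (1986).

**Theorem 2.** *Assume (2). There is a number $t\ge0$, depending only on $A$ and $c$, such that $F_{t\mathbf 1}(d)=z(d)$ for every feasible $d$.*

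*Proof.* Let $G$ be the finite set given by Gordan's lemma for

$$T=\{(x,s,w)\in\mathbb{Z}^n_+\times\mathbb{Z}^m_+\times\mathbb{Z}^n_+ : Ax+s=Aw\}.$$

Choose $t\ge0$ with $t\ge cw-cx$ for all $(x,s,w)\in G$. We claim that for every $(x,s,w)\in T$ there is a $u\in\mathbb{Z}^n_+$ with

$$Au=Ax+s\qquad\text{and}\qquad cu\le cx+t\,\mathbf 1s. \tag{5}$$

For an element of $G$, take $u=x$ if $s=0$. Otherwise $\mathbf 1s\ge1$, and $u=w$ works. Since (5) is preserved under addition, the claim holds on all of $T$.

Now let $d=Aw$ be feasible, and let $x$ attain the minimum in (3) for $F_{t\mathbf 1}(d)$. Applying the claim to $(x,d-Ax,w)\in T$ gives $z(d)\le cu\le F_{t\mathbf 1}(d)$. The reverse inequality follows from Lemma 1. □

Under (2), two functions therefore describe (1) for all right hand sides $d\in\mathbb{Z}^m_+$. The program is feasible exactly when $\bar F_{\mathbf 1}(d)=0$, and its value is then $F_{t\mathbf 1}(d)$.

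## 4 Conclusions

For pure integer programs with nonnegative integer $A$ and $b$, strong duality of the generator functions follows from the integrality of the slack $b-Ax$. Adding $t\ge 0$ to every multiplier leaves the cost of feasible solutions in (3) unchanged and charges every other point of $X(b)$ at least $t$ more.

The argument does not cover the mixed integer extensions, where a nonzero slack can be arbitrarily small. It also does not make the functions easier to evaluate, since the set $E$ of our multipliers may be large. Finding an OSF with a small set $E$ remains a separate computational problem.
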